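\documentclass[11pt]{article}

\usepackage{amssymb,amsfonts,amsmath,amsthm}
\usepackage[margin=1in]{geometry}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\var}{\mathrm{Var}}
\newcommand{\re}{\mathrm{Re}\,}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\numberwithin{equation}{section}

\title{\bf Transportation, Brunn-Minkowski and Poincar\'e Inequalities for Rotation Invariant Planar Coulomb Gases with $\beta\le 2$}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We prove functional inequalities for the Coulomb gas of $N$ particles in the plane, for every $N\ge2$ and every inverse temperature $-4/N<\beta\le2$. For a radial potential whose Laplacian is bounded below by a positive constant, the quadratic transportation and Poincar\'e inequalities hold, for permutation invariant measures and functions, with the sharp Gaussian constants. We also obtain a Brascamp-Lieb inequality, and a Brunn-Minkowski inequality for partition functions in which the middle potential is convex and rotation invariant. For $0<\beta\le 2$, when the Laplacian is also bounded above, we deduce that the variance of the number of particles in a domain of perimeter $L\ge1$ is $O(L)$, along with upper bounds on its deviations having the three exponents predicted by Jancovici, Lebowitz and Manificat. On the sphere, a transportation inequality holds for any smooth positive background, with no rotation invariance.
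\end{abstract}

\section{Introduction}

Let $\mu(dx)=e^{-U(x)}dx$ be a probability measure on $\R^d$ with $U(x)-\rho|x|^2$ convex for some $\rho>0$. Two basic consequences of this convexity are Talagrand's transportation inequality
\[\tag{$T(\rho)$}
\rho\,W_2^2(\mu,\nu)\le H(\nu|\mu),
\]
where $W_2$ is the Wasserstein distance and $H(\nu|\mu)=\int\log\frac{d\nu}{d\mu}\,d\nu$ is the relative entropy, and the Poincar\'e inequality
\[\tag{$P(\rho)$}
2\rho\,\var_\mu(\phi)\le\int|\nabla\phi|^2d\mu .
\]
Both can be derived from the functional form of the Brunn-Minkowski inequality, due to Pr\'ekopa and Leindler (cf. \cite{BL}, \cite{Villani}).

These inequalities have counterparts in one-dimensional free probability, where the entropy is replaced by the logarithmic energy
\[
E(\nu)=\int V\,d\nu-\iint\log|x-y|\,\nu(dx)\nu(dy).
\]
For convex $V$ they were first obtained as limits of inequalities for Hermitian random matrices (\cite{Biane}, \cite{HPU}, \cite{L}). Ledoux and Popescu \cite{LP} then proved them by monotone transportation, found the sharp constants, and treated potentials with $V(x)-\rho|x|^p$ convex. Both methods depend on a convexity which is special to the line: real points can be ordered, and $-\log$ is convex on $(0,\infty)$.

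This paper concerns the plane. The Coulomb gas with potential $V:\C\to\R$ and inverse temperature $\beta$ is the probability measure
\begin{equation}\label{e:gas}
\p_V(dz)=\frac1{Z}\prod_{i<j}|z_i-z_j|^{\beta}\,\prod_{i=1}^Ne^{-V(z_i)}\,dz
\end{equation}
on $\C^N$. For $\beta=2$ it describes the eigenvalues of a random normal matrix, and those of a complex Ginibre matrix if $V(z)=|z|^2$. For general $\beta>0$ it is the one-component plasma. Negative values of $\beta$ give the attractive gas, which exists down to the collapse threshold $\beta=-4/N$. The Hessian of $-\log|z|$ has eigenvalues $\pm|z|^{-2}$, so for $\beta\ne0$ the Hessian of the energy in \eqref{e:gas} is not even bounded below.

Much less is known in this setting. Chafa\"{\i}, Hardy and Ma\"{\i}da \cite{CHM} proved transportation inequalities in the distance $W_1$ for the limiting energy and, referring to \cite{LP}, asked for $W_2$ versions. The dependence on $N$ of the Poincar\'e constant of \eqref{e:gas} is a question going back to \cite{BCF}. Chafa\"{\i} \cite{Chafai} recently found the optimal constant for the complex Ginibre ensemble. In the regime where $\beta$ is of order $1/N$, Rosenzweig \cite{Ros} proved a uniform Log-Sobolev inequality (see also \cite{BM} on spectral gaps). Berman \cite{Berman} obtained deviation inequalities for linear statistics by methods of complex geometry.

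Our first aim is to show that for $\beta\le2$ and rotation invariant potentials, the interaction costs nothing in $T(\rho)$ and $P(\rho)$. Call a function or a measure on $\C^N$ \emph{symmetric} if it is invariant under permutations of the coordinates. If $-4/N<\beta\le2$, $V$ is continuous and radial, and $V(z)-\rho|z|^2$ is subharmonic, then
\begin{equation}\label{e:i1}
\rho\,W_2^2(\p_V,\nu)\le H(\nu|\p_V)\qquad\text{and}\qquad 2\rho\,\var_{\p_V}(\phi)\le\int|\nabla\phi|^2d\p_V
\end{equation}
for all symmetric $\nu$ and $\phi$. The constants depend neither on $N$ nor on $\beta$, and they are attained for $V(z)=\rho|z|^2$. The potential need not be convex. These inequalities are instances of a criterion for general costs (Theorem~\ref{t:main}), in which plurisubharmonicity takes the place of convexity. The criterion also gives the Brunn-Minkowski inequality
\begin{equation}\label{e:i2}
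Z(V_3)\ge Z(V_1)^aZ(V_2)^{1-a}
\end{equation}
for the partition functions in \eqref{e:gas}, whenever $aV_1(x)+(1-a)V_2(y)\ge V_3(ax+(1-a)y)$ and $V_3$ is radial, convex and confining. The potentials $V_1$ and $V_2$ need be neither radial nor convex.

The second part of the paper applies the transportation inequality to charge fluctuations. Take $V(z)=\frac\beta2|z|^2$, so that the particles have spacing of order one, and let $\mathcal N(A)$ be the number of particles in a domain $A$ of perimeter $L\ge1$. The physics literature \cite{MY} predicts that the variance of $\mathcal N(A)$ grows like the perimeter and not like the area. Jancovici, Lebowitz and Manificat \cite{JLM} further predicted that, for a disc, a deviation of size $L^\alpha$ has probability $\exp(-L^{\gamma(\alpha)+o(1)})$, where
\[
\gamma(\alpha)=2\alpha-1\quad(\tfrac12<\alpha\le1),\qquad \gamma(\alpha)=3\alpha-2\quad(1\le\alpha\le2),\qquad \gamma(\alpha)=2\alpha\quad(\alpha\ge2).
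\]
For $\beta=2$ these predictions are known from the determinantal structure (see \cite{FL} and the references there). For other $\beta$, the best variance bound we know of is Lebl\'e's \cite{Leble}, which for discs in the bulk improves on $L^2$ by a power of $\log L$. Thoma \cite{Thoma} treated very large excesses of particles. For all $0<\beta\le2$ we prove that
\begin{equation}\label{e:i3}
\var\big(\mathcal N(A)\big)\le CL,\qquad \p_V\big(|\mathcal N(A)-\E\mathcal N(A)|\ge L^\alpha\big)\le2\exp\big(-L^{\gamma(\alpha)}/C\big),
\end{equation}
uniformly in $N$ and in the position of $A$. We do not prove matching lower bounds.

The main tool is Berndtsson's complex version of Pr\'ekopa's theorem (\cite{B98}, \cite{B06}). Its relation with variance inequalities for rotation invariant functions was studied by Cordero-Erausquin \cite{CE}, and its use for Coulomb partition functions is due to Berman \cite{Berman}. The passage from a Pr\'ekopa theorem to a transportation inequality is modeled on Bobkov and Ledoux \cite{BL}. Two observations make this scheme work here. First, $\prod_{i<j}|z_i-z_j|^2dz$ is Lebesgue measure on the coefficients of the polynomial with roots $z_i$. In these coordinates the remaining interaction is plurisubharmonic exactly when $\beta\le2$. Second, the rotation invariance which the method requires of the test functions can be removed by taking many independent copies of the gas, because a single circle acts on all the copies.

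The method does not give the Log-Sobolev and HWI inequalities, whose free versions are in \cite{LP}. It does not cover $\beta>2$, or non-radial potentials in \eqref{e:i1}.

Sections 2, 3 and 4 contain, in this order, the transportation, Brunn-Minkowski and Poincar\'e inequalities. Section 5 gives an inequality which is independent of the potential, and Section 6 combines it with the transportation inequality to prove \eqref{e:i3}. Section 7 treats the gas on the sphere.

\section{Transportation Inequality}

Throughout, $N\ge2$ and $-4/N<\beta\le2$. We write $dz$ for Lebesgue measure, $\langle\cdot,\cdot\rangle$ for the real scalar product of $\C^n=\R^{2n}$, $\Delta$ for the Laplacian, and psh for plurisubharmonic. Set
\[
D(z)=\prod_{i<j}(z_i-z_j),\qquad Z(U)=\int_{\C^N}|D|^\beta e^{-U}dz,\qquad \p_U=\frac{1}{Z(U)}\,|D|^\beta e^{-U}dz .
\]
When $U(z)=\sum_iV(z_i)$ we write $Z(V)$ and $\p_V$. By the arithmetic-geometric mean inequality,
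\[
|D|^\beta\le\frac1N\sum_i\prod_{j\ne i}|z_i-z_j|^{\beta N/2},
\]
so $|D|^\beta$ is locally integrable. Since it is homogeneous, $Z(U)<\infty$ as soon as $U$ is bounded below and grows at least linearly.

A function $U$ on $\C^n$ is \emph{rotation invariant} if $U(e^{i\theta}z)=U(z)$ for all real $\theta$. A \emph{cost} is a continuous function $c:\C^n\times\C^n\to[0,\infty)$ with $c(x,x)=0$. Invariance of a cost refers to the simultaneous action on both variables. We put
\[
\T_c(\mu,\nu)=\inf\E\,c(X,Y),
\]
the infimum being over all couplings of $X\sim\mu$ and $Y\sim\nu$. Thus $\T_c=W_2^2$ for $c(x,y)=|x-y|^2$.

\begin{theorem}[Transportation inequality]\label{t:main}
Let $U:\C^N\to\R$ be continuous and symmetric with $Z(U)<\infty$, and let $c$ be a permutation invariant cost such that
\begin{equation}\label{e:psh}
y\mapsto U(y)-c(x,y)\quad\text{is psh for every }x\in\C^N .
\end{equation}
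Assume one of the following:
\begin{enumerate}
\item[(R)] $U$ and $c$ are rotation invariant;
\item[(L)] every symmetric entire function in $L^2(\p_U)$ is constant.
\end{enumerate}
Then, for every symmetric probability measure $\nu$ on $\C^N$,
\begin{equation}\label{e:main}
\T_c(\p_U,\nu)\le H(\nu|\p_U).
\end{equation}
If $\beta\le0$ and (R) holds, then $\nu$ need not be symmetric.
\end{theorem}

We use the following special case of \cite[Theorem 1.1]{B06}.

\begin{theorem}[Berndtsson]\label{t:B}
Let $S\subset\C$ be a domain and let $\varphi$ be psh on $S\times\C^n$. For $\tau\in S$, let
\[
K(\tau)=\sup\Big\{|G(0)|^2:\ G\text{ entire on }\C^n,\ \int|G(\sigma)|^2e^{-\varphi(\tau,\sigma)}d\sigma\le1\Big\}
\]
be the weighted Bergman kernel at the origin. Then $\log K$ is subharmonic on $S$, or identically $-\infty$.
\end{theorem}

Since we shall take several copies of the gas, we first work in a slightly more general setting. Split the coordinates of $\C^n$ into blocks. Let $\Gamma$ be the group of permutations preserving each block, and let $J$ be the product of the Vandermonde determinants of the blocks. A block of size one contributes the factor $1$.

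\begin{proposition}\label{p:key}
Let $\Phi:\C^n\to[-\infty,\infty)$ be $\Gamma$-invariant and such that $\mu=|J|^2e^{-\Phi}dz$ is a probability measure. Let $c$ be a $\Gamma$-invariant cost such that $\Phi-c(x,\cdot)$ is psh for every $x$. Let $f$ and $h$ be bounded continuous functions, with $h$ being $\Gamma$-invariant, such that
\begin{equation}\label{e:fh}
f(y)-h(x)\le c(x,y)\quad\text{for all }x,y .
\end{equation}
Assume either that $\Phi$, $c$ and $h$ are rotation invariant, or that every $\Gamma$-invariant entire function in $L^2(\mu)$ is constant. Then
\[
\log\int e^fd\mu\le\int h\,d\mu .
\]
\end{proposition}

\begin{proof}
For $t\in[0,1]$ define
\[
\Phi_t(y)=\sup_{x\in\C^n}\big\{\Phi(y)-c(x,y)-t\,h(x)\big\},\qquad \ell(t)=\log\int|J|^2e^{-\Phi_t}dy .
\]
We have
\begin{equation}\label{e:props}
\Phi_0=\Phi,\qquad\Phi_1\le\Phi-f,\qquad\Phi_t\ge\Phi-th,\qquad\Phi_t\le\Phi_s+|t-s|\,\|h\|_\infty .
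\end{equation}
The second relation is \eqref{e:fh}, and the third comes from the choice $x=y$. In particular $\ell$ is Lipschitz and $\ell(0)=0$. It is enough to show that $\ell$ is concave. Indeed, we then get for $0<t\le1$ that
\[
\log\int e^fd\mu\le\ell(1)\le\frac{\ell(t)}t\le\frac1t\log\int e^{th}d\mu,
\]
and the right hand side tends to $\int h\,d\mu$ as $t\to0$.

Let $S=\{\tau\in\C:0<\re\tau<1\}$. The function $\Phi$ is upper semicontinuous, being the sum of a psh function and a continuous one. Hence $(\tau,y)\mapsto\Phi_{\re\tau}(y)$ is the supremum of a family of psh functions on $S\times\C^n$ which is locally uniformly bounded above. Its upper semicontinuous regularization $u(\tau,y)$ is therefore psh and agrees with it almost everywhere (cf. \cite[Chapter 2]{Klimek}).

The function $u$ depends on $\tau$ only through $\re\tau$. It inherits the invariances of $\Phi_t$ and the last bound in \eqref{e:props}, and it satisfies
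\begin{equation}\label{e:comp}
\Phi-\|h\|_\infty\le u(\tau,\cdot)\le\Phi+\|h\|_\infty .
\end{equation}
The identity
\begin{equation}\label{e:ell}
\int|J(y)|^2e^{-u(\tau,y)}dy=e^{\ell(\re\tau)}
\end{equation}
holds for almost every $\tau$ by Fubini's theorem, hence for every $\tau\in S$ because both sides are continuous.

Now let $\pi:\C^n\to\C^n$ send each block to its elementary symmetric functions. This is a proper surjective polynomial map with $\pi(0)=0$. Its fibers are the orbits of $\Gamma$, and its complex Jacobian is $\pm J$. Away from the hypersurface $S\times\pi(\{J=0\})$, the formula $\varphi(\tau,\pi(y))=u(\tau,y)$ thus defines a psh function $\varphi$. As $\pi$ is proper, $\varphi$ is locally bounded above near this hypersurface, so it extends to a psh function on $S\times\C^n$ (cf. \cite[Section 2.9]{Klimek}). For every entire function $G$,
\begin{equation}\label{e:cv}
\int|G(\sigma)|^2e^{-\varphi(\tau,\sigma)}d\sigma=\frac1{|\Gamma|}\int|G(\pi(y))|^2\,|J(y)|^2e^{-u(\tau,y)}dy .
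\end{equation}

We claim that the supremum defining $K(\tau)$ is attained at a constant function. In the rotation invariant case, subharmonicity of $\zeta\mapsto|G(\pi(\zeta y))|^2$ gives
\[
|G(0)|^2\le\frac1{2\pi}\int_0^{2\pi}|G(\pi(e^{i\theta}y))|^2d\theta,
\]
and the claim follows by integrating against the rotation invariant measure $|J|^2e^{-u(\tau,\cdot)}dy$. In the other case, \eqref{e:comp} shows that \eqref{e:cv} is finite only for constant $G$.

By \eqref{e:ell} and \eqref{e:cv}, we conclude that $\log K(\tau)=\log|\Gamma|-\ell(\re\tau)$. This function is subharmonic by Theorem~\ref{t:B}, which means that $\ell$ is concave.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:main}]
Write $\p=\p_U$. By Kantorovich duality \cite[Theorem 1.3]{Villani}, $\T_c(\p,\nu)$ is the supremum of $\int f\,d\nu-\int h\,d\p$ over bounded continuous $f,h$ satisfying \eqref{e:fh}. If $\nu$ is symmetric, we may average over permutations and assume that $f$ and $h$ are symmetric. Since $\int f\,d\nu\le H(\nu|\p)+\log\int e^fd\p$, it suffices to prove that
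\begin{equation}\label{e:dual}
\log\int e^fd\p\le\int h\,d\p .
\end{equation}
We have $\p=|D|^2e^{-\Phi}dz$ with
\[
\Phi=U+(2-\beta)\log|D|+\log Z(U).
\]
The functions $\Phi-c(x,\cdot)$ are psh by \eqref{e:psh} and because $\beta\le2$. Under (L), inequality \eqref{e:dual} is Proposition~\ref{p:key} with a single block.

Assume (R). The function $h$ need not be rotation invariant, so we pass to $(\C^N)^M$, with $M$ blocks of size $N$. For $x=(x^1,\dots,x^M)$ and $y=(y^1,\dots,y^M)$, put
\[
\Phi^{(M)}(y)=\sum_{j=1}^M\Phi(y^j),\qquad c^{(M)}(x,y)=\sum_{j=1}^Mc(x^j,y^j),\qquad f^{(M)}(y)=\sum_{j=1}^Mf(y^j),
\]
and
\[
h^{(M)}(x)=\max_{\theta\in[0,2\pi]}\,\sum_{j=1}^Mh(e^{i\theta}x^j).
\]
The function $h^{(M)}$ is bounded, continuous, $\Gamma$-invariant and rotation invariant, and it is at least $\sum_jh(x^j)$. So Proposition~\ref{p:key} applies with $\mu=\p^{\otimes M}$. After division by $M$ it reads
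\begin{equation}\label{e:tensor}
\log\int e^fd\p\le\E\Big[\max_{\theta}\frac1M\sum_{j=1}^Mh(e^{i\theta}X^j)\Big],
\end{equation}
where $X^1,X^2,\dots$ are independent with law $\p$.

The functions $\theta\mapsto h(e^{i\theta}X^j)$ are independent, identically distributed and bounded random elements of the separable Banach space $C([0,2\pi])$. Because $\p$ is rotation invariant, their mean is the constant function $\int h\,d\p$. By the law of large numbers in this space and dominated convergence, the right hand side of \eqref{e:tensor} tends to $\int h\,d\p$ as $M\to\infty$. This proves \eqref{e:dual}.

Finally, if $\beta\le0$, we use blocks of size one, so that $\Gamma$ is trivial and $J=1$, and we take $\Phi=U-\beta\log|D|+\log Z(U)$. The same argument then proves \eqref{e:dual} with no symmetry of $f$ and $h$.
\end{proof}

Applying \eqref{e:main} to the measure $\nu$ proportional to $e^f\p_U$, we see that \eqref{e:dual} in fact holds for all bounded Borel functions $f,h$ satisfying \eqref{e:fh}, with $f$ symmetric. We shall use it in this form.

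For a convex $C^1$ function $U$, define the cost
\[
B_U(x,y)=U(y)-U(x)-\langle\nabla U(x),y-x\rangle .
\]

\begin{corollary}\label{c:T}
Let $\nu$ be a symmetric probability measure on $\C^N$.
\begin{enumerate}
\item If $V$ is continuous and radial, and $V(z)-\rho|z|^2$ is subharmonic for some $\rho>0$, then
\begin{equation}\label{e:T2}
\rho\,W_2^2(\p_V,\nu)\le H(\nu|\p_V).
\end{equation}
For $V(z)=\rho|z|^2$, equality holds when $\nu$ is the translate of $\p_V$ by $(b,\dots,b)$, $b\in\C$.
\item If $V$ is continuous and radial, and $V(z)-\rho|z|^p$ is subharmonic for some $\rho>0$ and $p\ge2$, then
\[
c_p\,\rho\,\inf\E\sum_{i=1}^N|X_i-Y_i|^p\le H(\nu|\p_V),
\]
where the infimum is over couplings of $\p_V$ and $\nu$, and $c_p=\inf_{x\in\C}\big(|1+x|^p-|x|^p-p|x|^{p-2}\re x\big)>0$.
\item If $U$ is $C^1$, convex, symmetric and rotation invariant, with $Z(U)<\infty$, then
\begin{equation}\label{e:TB}
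\T_{B_U}(\p_U,\nu)\le H(\nu|\p_U).
\end{equation}
\end{enumerate}
\end{corollary}

\begin{proof}
If $U_0$ is convex and $C^1$, then $U-B_{U_0}(x,\cdot)$ differs from $U-U_0$ by an affine function. So \eqref{e:psh} holds with $c=B_{U_0}$ whenever $U-U_0$ is psh. The third statement is the case $U_0=U$.

For the first two, take $U_0(z)=\rho\sum_i|z_i|^p$. By homogeneity and rotation invariance, $B_{U_0}(x,y)\ge c_p\rho\sum_i|x_i-y_i|^p$. We have $c_2=1$. For $p>2$, the function whose infimum is $c_p$ is positive by strict convexity and tends to infinity with $|x|$, so $c_p>0$. A radial subharmonic function is nondecreasing in $|z|$, so $V(z)\ge V(0)+\rho|z|^p$ and $Z(V)<\infty$.

If $V(z)=\rho|z|^2$, then $\p_V$ is centered and $D$ is unchanged by the translation. Both sides of \eqref{e:T2} are then equal to $\rho N|b|^2$.
\end{proof}

\begin{remark}
The link with the free transportation inequality appears as $N\to\infty$. Let $V$ be as in \eqref{e:T2}, let $\mu_V$ minimize $E$ among probability measures on $\C$, and let $\nu$ have a bounded and compactly supported density on $\C$. Inequality \eqref{e:T2}, with $\beta=2$ and the potential $NV$, gives
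\[
\rho\,W_2^2(\mu_N,\nu)\le N^{-2}H(\nu^{\otimes N}|\p_{NV})=E(\nu)+N^{-2}\log Z(NV)+O(1/N),
\]
where $\mu_N$ is the law of one particle. By the large deviation principle for the gas, $\mu_N\to\mu_V$ weakly and $N^{-2}\log Z(NV)\to-E(\mu_V)$ (see \cite[Section 1.2]{CHM} and \cite{Serfaty}). Hence $\rho\,W_2^2(\mu_V,\nu)\le E(\nu)-E(\mu_V)$, with the same constant as on the line in \cite{LP}.
\end{remark}

\section{Brunn-Minkowski Inequality}

The next result is a finite $N$, planar analog of the free Brunn-Minkowski inequality of \cite{L} and \cite{LP}. Only the middle potential has to be convex and rotation invariant.

\begin{theorem}\label{t:BM}
\begin{enumerate}
\item Let $U_1,U_2,U_3:\C^N\to\R\cup\{+\infty\}$ be symmetric Borel functions with $Z(U_1),Z(U_2)>0$. Assume that $U_3$ is convex, lower semicontinuous and rotation invariant, and tends to $+\infty$ at infinity. If $a\in(0,1)$ and
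\begin{equation}\label{e:hyp}
aU_1(x)+(1-a)U_2(y)\ge U_3\big(ax+(1-a)y\big)\quad\text{for all }x,y\in\C^N,
\end{equation}
then
\begin{equation}\label{e:BM}
Z(U_3)\ge Z(U_1)^aZ(U_2)^{1-a}.
\end{equation}
\item Let $m=|D|^\beta dz$ and $\kappa=2N+\beta N(N-1)/2$. Let $A_1,A_2\subset\C^N$ be symmetric Borel sets of positive measure. If $A_1+A_2$ is contained in a compact, convex, symmetric and rotation invariant set $A_3$, then
\[
m(A_3)^{1/\kappa}\ge m(A_1)^{1/\kappa}+m(A_2)^{1/\kappa}.
\]
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item The function $U_3$ grows at least linearly. Its Moreau envelopes $\inf_w\{U_3(w)+k|z-w|^2\}$, $k\ge1$, are finite, convex and $C^1$. They have the same invariances, grow at least linearly, and increase to $U_3$. They also satisfy \eqref{e:hyp}. By dominated convergence we may therefore assume that $U_3$ is finite and $C^1$.

Write $\p=\p_{U_3}$, $B=B_{U_3}$ and $g_i=U_3-U_i$. By \eqref{e:hyp} and convexity,
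\[
aU_1(y_1)+(1-a)U_2(y_2)\ge U_3(x)+\langle\nabla U_3(x),ay_1+(1-a)y_2-x\rangle
\]
for all $x,y_1,y_2$. This is the same as
\begin{equation}\label{e:three}
a\big(g_1(y_1)-B(x,y_1)\big)+(1-a)\big(g_2(y_2)-B(x,y_2)\big)\le0 .
\end{equation}
For large $r$, let $\nu_i$ be the symmetric probability measure proportional to $\mathbf 1_{\{|g_i|\le r\}}e^{g_i}\p$. By \eqref{e:TB} and the gluing of optimal couplings, there are random variables $X\sim\p$ and $Y_i\sim\nu_i$ with $\E B(X,Y_i)\le H(\nu_i|\p)$ for $i=1,2$. Then
\[
\E\big[g_i(Y_i)-B(X,Y_i)\big]\ge\int g_i\,d\nu_i-H(\nu_i|\p)=\log\int_{\{|g_i|\le r\}}e^{g_i}d\p .
\]
The right hand side increases to $\log(Z(U_i)/Z(U_3))$ as $r\to\infty$. Taking expectations in \eqref{e:three} gives \eqref{e:BM}.

\item The measure $m$ is homogeneous of degree $\kappa>0$, and $A_1,A_2$ are bounded. Put $r_i=m(A_i)^{1/\kappa}$ and $a=r_1/(r_1+r_2)$. Apply \eqref{e:BM} to the functions which vanish on $A_1/r_1$, $A_2/r_2$ and $A_3/(r_1+r_2)$ respectively and equal $+\infty$ elsewhere. It gives $m(A_3)\ge(r_1+r_2)^\kappa$. \qedhere
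\end{enumerate}
\end{proof}

Inequality \eqref{e:i2} is the case $U_k(z)=\sum_iV_k(z_i)$. For $\beta=2$ it is an inequality between the Gram determinants $\det\big(\int z^j\bar z^ke^{-V}dz\big)_{0\le j,k<N}=Z(V)/N!$.

\section{Poincar\'e Inequality}

Linearizing Theorem~\ref{t:main} in the manner of \cite{BL} yields variance inequalities.

\begin{theorem}\label{t:P}
\begin{enumerate}
\item Let $U$ and $U_0$ be symmetric and rotation invariant. Assume that $U$ is continuous with $Z(U)<\infty$, that $U_0$ is $C^2$ with $\nabla^2U_0>0$ everywhere, and that $U-U_0$ is psh (for instance $U=U_0$). Then, for every smooth, compactly supported and symmetric $\phi:\C^N\to\R$,
\begin{equation}\label{e:BL}
\var_{\p_U}(\phi)\le\int\big\langle(\nabla^2U_0)^{-1}\nabla\phi,\nabla\phi\big\rangle\,d\p_U .
\end{equation}
\item If $V$ is continuous and radial, and $V(z)-\rho|z|^2$ is subharmonic for some $\rho>0$, then for every symmetric Lipschitz function $\phi$,
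\begin{equation}\label{e:P}
2\rho\,\var_{\p_V}(\phi)\le\int|\nabla\phi|^2d\p_V .
\end{equation}
For $V(z)=\rho|z|^2$, equality holds when $\phi(z)=\re\sum_iz_i$.
\end{enumerate}
\end{theorem}

\begin{proof}
\begin{enumerate}
\item Let $B=B_{U_0}$, and let $\lambda>0$ be a lower bound for $\nabla^2U_0$ on the closed $1$-neighborhood of the support of $\phi$. If $x$ or $y$ lies in this support, Taylor's formula with integral remainder gives $B(x,y)\ge\frac\lambda2\min(1,|x-y|)^2$. Also $|\phi(y)-\phi(x)|\le C\min(1,|x-y|)$.

Hence, for small $\epsilon>0$, the inequality $\epsilon(\phi(y)-\phi(x))>B(x,y)$ forces $x$ and $y$ to lie in a fixed compact set, with $|x-y|\le2C\epsilon/\lambda$. For such pairs, uniformly,
\[
\epsilon\big(\phi(y)-\phi(x)\big)-B(x,y)=\epsilon\langle\nabla\phi(x),y-x\rangle-\tfrac12\langle\nabla^2U_0(x)(y-x),y-x\rangle+o(\epsilon^2).
\]
It follows that \eqref{e:fh} holds with $c=B$, $f=\epsilon\phi$ and
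\[
h=\epsilon\phi+\frac{\epsilon^2}2\big\langle(\nabla^2U_0)^{-1}\nabla\phi,\nabla\phi\big\rangle+\delta_\epsilon,
\]
for a constant $\delta_\epsilon=o(\epsilon^2)$. Since $\log\int e^{\epsilon\phi}d\p_U=\epsilon\int\phi\,d\p_U+\frac{\epsilon^2}2\var_{\p_U}(\phi)+o(\epsilon^2)$, inequality \eqref{e:dual} gives \eqref{e:BL}.

\item Take $U_0(z)=\rho|z|^2$. The extension to Lipschitz functions follows by truncation and mollification, as $\p_V$ is absolutely continuous and has a finite second moment. If $V(z)=\rho|z|^2$, then $\re\sum_iz_i$ is Gaussian with variance $N/(2\rho)$, because $D$ depends only on the component of $z$ orthogonal to $\C(1,\dots,1)$. \qedhere
\end{enumerate}
\end{proof}

\begin{remark}
Each of the three restrictions in \eqref{e:P}, and hence in \eqref{e:T2}, is needed in some form. In the first two examples $N=2$, $V(z)=\rho|z|^2$ and $(z_1-z_2)/\sqrt2=re^{i\theta}$, so that $\E r^2=(\beta+2)/(2\rho)$.
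\begin{enumerate}
\item For the nonsymmetric function $\phi=r\cos\theta$, the two sides of \eqref{e:P} are $1+\beta/2$ and $1$. So symmetry cannot be dropped when $\beta>0$.
\item For the symmetric function $\phi=r\cos2\theta$, they are $1+\beta/2$ and $5/2$. So \eqref{e:P} fails for $\beta>3$. We do not know what happens for $2<\beta\le3$.
\item Take $\beta=0$ and $V(z)=|z|^2+k|z^2-1|^2$. Then $V(z)-|z|^2$ is subharmonic, but as $k\to\infty$ each particle concentrates on $\{-1,1\}$ and the spectral gap tends to $0$. So subharmonicity does not suffice for non-radial $V$. Whether convexity suffices is left open.
\end{enumerate}
\end{remark}

\section{A Potential Independent Inequality}

Small deviations of $\mathcal N(A)$ involve discontinuous test functions at the scale of the spacing between particles. For these we use a second inequality, which holds for any potential and says that linear statistics fluctuate no more than those of a Poisson process. Its discrete analog follows from the work of Anari, Liu, Oveis Gharan and Vinzant \cite{ALOV} on powers of determinantal measures. We include a proof, which follows Oppenheim's induction \cite{Opp}.

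Let $\varrho$ denote the one-point intensity of the gas, that is, $N$ times the density of $z_1$.

\begin{proposition}\label{p:Poisson}
Let $0\le\beta\le2$, and let $w:\C\to[0,\infty)$ be Borel and almost everywhere positive, with $\int(1+|z|)^{\beta(N-1)}w\,dz<\infty$. Under the probability measure proportional to $|D|^\beta\prod_iw(z_i)\,dz$, every bounded Borel function $g:\C\to\R$ satisfies
\begin{equation}\label{e:Poisson}
\log\E\exp\Big(\sum_ig(z_i)\Big)\le\int(e^g-1)\,\varrho\,dz .
\end{equation}
\end{proposition}

\begin{proof}
We first show, by induction on $N$, that for all such $w$ and all bounded real $u$,
\begin{equation}\label{e:neg}
\E\big[u(z_1)u(z_2)\big]\le\big(\E u(z_1)\big)^2 .
\end{equation}
Let $N=2$. Adding a constant to $u$ does not affect \eqref{e:neg}, so we may assume that $\int uw\,dz=0$. The left hand side is then nonpositive, since the kernel $|x-y|^\beta$ is conditionally negative definite for $0\le\beta\le2$ by Schoenberg's theorem \cite{Sch}.

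Let $N\ge3$. Define a self-adjoint contraction $P$ of $L^2(\varrho\,dz/N)$ by $Pu(x)=\E[u(z_2)\,|\,z_1=x]$. Given $z_N=x$, the other particles form a gas of the same kind with weight $|z-x|^\beta w(z)$. The induction hypothesis gives
\[
\E\big[u(z_1)u(z_2)\,\big|\,z_N\big]\le\big(Pu(z_N)\big)^2 .
\]
Taking expectations, we get $P\le P^2$, so the spectrum of $P$ lies in $[-1,0]\cup\{1\}$. If $Pu=u$, then $\E(u(z_1)-u(z_2))^2=0$, and $u$ is constant because the joint density is positive almost everywhere. Thus $P\le0$ on functions of mean zero, which is \eqref{e:neg}.

Now put $v=e^g-1$ and $F(t)=\log\E\prod_i(1+tv(z_i))$ for $t\in[0,1]$. Let $\E_t$ refer to the weight $(1+tv)w$, and let $u=v/(1+tv)$. By \eqref{e:neg},
\[
F''(t)=N(N-1)\,\E_t\big[u(z_1)u(z_2)\big]-N^2\big(\E_tu(z_1)\big)^2\le0 .
\]
Therefore $F(1)\le F'(0)$, which is \eqref{e:Poisson}.
\end{proof}

\section{Charge Fluctuations}

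In this section $0<\beta\le2$, and $V$ is a radial $C^2$ function with
\begin{equation}\label{e:two}
0<4\rho\le\Delta V\le4\Lambda\quad\text{on }\C .
\end{equation}
The letter $C$ stands for positive constants depending only on $\beta$, $\rho$ and $\Lambda$. Condition \eqref{e:two} is unchanged when $V(z)$ is replaced by $NV(z/\sqrt N)$, so the usual scaling of random matrix theory is included.

\begin{theorem}\label{t:JLM}
Under these assumptions, the following hold for $\p_V$ and every $N\ge2$.
\begin{enumerate}
\item For every Lipschitz function $\phi:\C\to\R$,
\[
\var\Big(\sum_i\phi(z_i)\Big)\le C\int_\C|\nabla\phi|^2dz .
\]
\item Let $A$ be the interior of a rectifiable Jordan curve of length $L\ge1$. Then
\[
\var\big(\mathcal N(A)\big)\le CL,
\]
and
\begin{equation}\label{e:JLM}
\p_V\big(|\mathcal N(A)-\E\mathcal N(A)|\ge t\big)\le
\begin{cases}
2\exp\big(-t^2/(CL)\big), & 0<t\le L,\\[2pt]
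2\exp\big(-t^3/(CL^2)\big), & L\le t\le L^2,\\[2pt]
2\exp\big(-t^2/C\big), & t\ge L^2 .
\end{cases}
\end{equation}
\end{enumerate}
\end{theorem}

Taking $t=L^\alpha$ gives \eqref{e:i3}. The proof needs a uniform bound on the intensity. Bounds of this kind are known, and the short argument below is a version of Thoma's isotropic averaging \cite{Thoma}.

\begin{proposition}\label{p:rho}
We have $\varrho\le C$ on $\C$.
\end{proposition}

\begin{proof}
Fix distinct points $z_2,\dots,z_N$, and let $p(\cdot)$ be the density of $\p_V$ as a function of its first variable. For $y\in\C$, the function $\log p+\Lambda|\cdot-y|^2$ is subharmonic, and it remains so after subtracting $\beta\log|\cdot-z_j|$ for any one $j\ge2$. The mean of $\log|\cdot-z_j|$ over a circle of radius $s$ is at least $\log s$. Let $\bar p(s)$ be the mean of $p$ over the circle of radius $s\le1$ about $y$. The mean value inequality and Jensen's inequality give
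\[
p(y)\le e^\Lambda\,\bar p(s)\qquad\text{and}\qquad p(y)\le e^\Lambda\big(|y-z_j|/s\big)^\beta\,\bar p(s).
\]
Write $\mathbb D(y,r)$ for the disc of center $y$ and radius $r\le1$. We integrate the first bound against $s\,ds$ over $[0,r]$ and the second over $[1/2,1]$, and obtain
\begin{equation}\label{e:mv}
p(y)\le\frac{e^\Lambda}{\pi r^2}\int_{\mathbb D(y,r)}p,\qquad p(y)\le\frac{4e^\Lambda}{3\pi}\big(2|y-z_j|\big)^\beta\int_{\mathbb D(y,1)}p .
\end{equation}

Let $k$ be the number of particles in $\mathbb D(x,r)$. Integrating the first inequality of \eqref{e:mv} in $z_2,\dots,z_N$ yields $\varrho(x)\le e^\Lambda\E k/(\pi r^2)$. In particular $\bar\varrho=\sup\varrho$ is finite. Next,
\[
\E k\le1+\E\big[k\mathbf 1_{\{k\ge2\}}\big]=1+N\,\p_V\big(z_1\in\mathbb D(x,r)\text{ and }z_j\in\mathbb D(x,r)\text{ for some }j\ge2\big).
\]
On the last event $|z_1-z_j|\le2r$. By the second inequality of \eqref{e:mv}, the last term is therefore at most $\pi r^2\cdot\frac43e^\Lambda(4r)^\beta\bar\varrho$. Altogether,
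\[
\bar\varrho\le\frac{e^\Lambda}{\pi r^2}+\frac43\,e^{2\Lambda}(4r)^\beta\,\bar\varrho .
\]
It remains to choose $r$ so that the coefficient of $\bar\varrho$ on the right equals $1/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:JLM}]
The first statement follows from \eqref{e:P} and Proposition~\ref{p:rho}.

For the second, write $X_g=\sum_ig(z_i)-\int g\varrho\,dz$ for a bounded Borel function $g$, and let $X=\mathcal N(A)-\E\mathcal N(A)$. Suppose that $q\ge0$ is a bounded Borel function such that
\begin{equation}\label{e:q}
g(y)-g(x)-\rho|x-y|^2\le q(x)\quad\text{for all }x,y\in\C .
\end{equation}
Apply \eqref{e:dual} with $c(x,y)=\rho|x-y|^2$, $f=\sum_ig(z_i)$ and $h=\sum_i(g+q)(z_i)$. Together with Proposition~\ref{p:rho}, this gives
\begin{equation}\label{e:Lap}
\log\E e^{X_g}\le\int q\,\varrho\,dz\le C\int q\,dz .
\end{equation}
Let $S_r$ be the set of points within distance $r$ of $\partial A$. It is covered by at most $1+L/r$ closed discs of radius $2r$, so its area is at most $4\pi(Lr+r^2)$.

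For $g=\lambda\mathbf 1_A$, condition \eqref{e:q} holds with $q=|\lambda|\mathbf 1_{S_r}$ and $r=\sqrt{|\lambda|/\rho}$. Hence
\begin{equation}\label{e:large}
\log\E e^{\lambda X}\le C\big(L|\lambda|^{3/2}+\lambda^2\big)\quad\text{for all }\lambda\in\R .
\end{equation}

To improve this for small $\lambda$, write $\mathbf 1_A=u+v$ with $u(z)=(1-\mathrm{dist}(z,A))_+$, and let $|s|\le2$. The function $u$ is $1$-Lipschitz, takes values in $[0,1]$, and is locally constant outside $S_1$. So \eqref{e:q} holds for $g=su$ with $q=\frac{s^2}{4\rho}\mathbf 1_{S_r}$ and $r=1+\sqrt{2/\rho}$. By \eqref{e:Lap},
\[
\log\E e^{sX_u}\le CLs^2 .
\]
The function $v$ is bounded by $1$ and vanishes outside $S_1$. By Propositions~\ref{p:Poisson} and \ref{p:rho},
\[
\log\E e^{sX_v}\le\int(e^{sv}-1-sv)\,\varrho\,dz\le CLs^2 .
\]
Since $X=X_u+X_v$, the Cauchy-Schwarz inequality with $s=2\lambda$ yields
\begin{equation}\label{e:small}
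\log\E e^{\lambda X}\le CL\lambda^2\quad\text{for }|\lambda|\le1 .
\end{equation}
Letting $\lambda\to0$ proves the variance bound.

Finally, let $\psi(\lambda)$ be equal to $L\lambda^2$ on $[0,1]$, to $L\lambda^{3/2}$ on $[1,L^2]$, and to $\lambda^2$ on $[L^2,\infty)$. By \eqref{e:large} and \eqref{e:small}, there is a constant $C_0=C_0(\beta,\rho,\Lambda)\ge1$ such that $\log\E e^{\pm\lambda X}\le C_0\psi(\lambda)$ for all $\lambda\ge0$. Moreover $\psi(\epsilon\lambda)\le\epsilon^{3/2}\psi(\lambda)$ for $0<\epsilon\le1$, because $\psi(\lambda)/\lambda^{3/2}$ is nondecreasing.

In the three ranges of \eqref{e:JLM}, take respectively $\lambda=t/L$, $\lambda=t^2/L^2$ and $\lambda=t$. In each case $\psi(\lambda)=t\lambda$. Markov's inequality with the parameter $\epsilon\lambda$, where $\epsilon=(2C_0)^{-2}$, gives
\[
\p_V(|X|\ge t)\le2\exp\big(-\epsilon t\lambda+C_0\epsilon^{3/2}t\lambda\big)=2\exp(-\epsilon t\lambda/2),
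\]
and this is \eqref{e:JLM}.
\end{proof}

\section{The Gas on the Sphere}

Rotation invariance served only to identify the extremal function in the Bergman kernel. On the sphere the constants are the only candidates, so the potential may have any shape.

Let $\mathbb S$ be the unit sphere of $\R^3$, with geodesic distance $d$ and Laplacian $\Delta_{\mathbb S}$. For $Q\in C^2(\mathbb S)$, let $\p^{\mathbb S}_Q$ be the probability measure on $\mathbb S^N$ whose density with respect to the product of the area measures is proportional to
\[
\prod_{i<j}|x_i-x_j|^\beta\,\prod_ie^{-Q(x_i)} .
\]
Put $b=2+\beta(N-1)/2$. Up to a constant factor, $b+\Delta_{\mathbb S}Q$ is the density of the background charge. Here $W_2^2$ refers to the cost $\sum_id(x_i,y_i)^2$.

\begin{theorem}
Let $-4/N<\beta\le2$. If $b+\Delta_{\mathbb S}Q\ge4\rho>0$ on $\mathbb S$, then for every symmetric probability measure $\nu$ on $\mathbb S^N$,
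\[
\rho\,W_2^2(\p^{\mathbb S}_Q,\nu)\le H(\nu|\p^{\mathbb S}_Q).
\]
\end{theorem}

\begin{proof}
We may assume that $\nu$ is absolutely continuous, and work in stereographic coordinates. The area element is $4(1+|z|^2)^{-2}dz$, and the squared chordal distance is $4|z-w|^2(1+|z|^2)^{-1}(1+|w|^2)^{-1}$. Thus $\p^{\mathbb S}_Q$ becomes $\p_V$ with
\[
V(z)=Q(z)+b\log(1+|z|^2),\qquad\Delta_{\mathbb S}V=b+\Delta_{\mathbb S}Q\ge4\rho .
\]
Away from the antipode of $x$, we have $\Delta_{\mathbb S}\,d(x,\cdot)^2=2+2d\cot d\le4$. A single point is removable for a continuous subharmonic function, so $V-\rho\,d(x,\cdot)^2$ is subharmonic on $\C$. This gives \eqref{e:psh} for $c(x,y)=\rho\sum_id(x_i,y_i)^2$.

It remains to check (L). Let $G\in L^2(\p_V)$ be entire. For fixed $z_2,\dots,z_N$, the density of $\p_V$ is comparable to $|z_1|^{-4}$ as $z_1\to\infty$. An entire function of one variable which is square integrable against $|z|^{-4}$ near infinity is constant. Hence $\partial G/\partial z_1=0$ for almost every $(z_2,\dots,z_N)$, and so everywhere. The same holds for the other variables, so $G$ is constant, and Theorem~\ref{t:main} applies.
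\end{proof}

\end{document}
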